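# Stochastic Trapping Persists with Super-linear Memory in On-line Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbian rules for on-line Independent Component Analysis (ICA) can be trapped near their initial conditions. It is shown here that, when the mixing drifts, a large increase in memory does not remove the trap. The data are sphered and $N$-dimensional. They contain one non-Gaussian source, whose law is fixed, symmetric, smooth and strictly sub-Gaussian, and whose direction diffuses with correlation time $\tau$. Let $D=N^{3/2}\tau^{-1/2}$ and neglect powers of $\log N$. For $N\ll\tau\ll N^2$, every one-pass algorithm with at most $ND$ bits needs $e^{D}$ samples to find the source. A Hebbian rule storing one vector attains this exponent, although $ND$ ranges from $N^{3/2}$ to almost $N^2$. With $N^2$ bits the source can be found from $O(N)$ samples. For stationary data and $S\ll N^2$ bits, the same argument shows that $\min(N^2,N^5/S^2)$ samples are necessary.

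## 1 Introduction

Rattray (2002) analysed a Hebbian ICA rule in high dimension and found that its initial transient is a diffusion in a quartic potential. Unless the learning rate is very low, the rule must cross a barrier and the escape time is exponential in the barrier height. Basalyga and Rattray (2003) found the same behaviour for a natural gradient rule. The resulting $N^3$ time-scale was established rigorously, up to logarithms, for stochastic gradient descent on a general class of models (Ben Arous, Gheissari and Jagannath, 2021).

Rattray noted that trapping is relevant to non-stationary data, one of the main reasons for learning on-line. A moving source cannot be followed with a very low learning rate. It is therefore natural to ask whether the barrier belongs to the learning rule or to the problem. For stationary data the rule can be improved: a smoothed contrast needs about $N^2$ samples (Damian et al., 2023; Ricci, Bardone and Goldt, 2025). A learner might also keep many projections, store past samples, or search exhaustively between updates.

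In this paper all such strategies are treated together, subject only to a bound of $S$ bits on the memory carried between samples. The data model is Rattray's with a single source, satisfying the assumptions of section 2, and with a drift time $\tau$ between $N$ and $N^2$. Up to logarithmic factors, the optimal escape exponent is shown to be $D=N^{3/2}\tau^{-1/2}$ for every memory size from $N$ to $ND$. When $\tau$ is close to $N$ this covers almost every subquadratic memory size. For slower drift the range between $ND$ and $N^2$ is left open.

The closest earlier lower bounds concern stationary data and $T$ samples.

- Dudeja and Hsu (2024) obtain a trade-off of the form $TS\gtrsim N^3$, with $T$ scaled by the signal strength. They allow several passes, but the source must approach a Gaussian as $N$ grows.
- Pensia et al. (2026) allow a fixed source and study detection in one pass. They obtain $S\gtrsim N^2/T$ when three moments are Gaussian, and $S\gtrsim N^{5/2}T^{-5/4}$ for a mixture of two Gaussians. Their one-sided condition on the source is similar to the one used here.

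For one-pass estimation of a fixed source, the present bound is nearly $N^2$ samples for memory up to nearly $N^{3/2}$. The exponent two agrees with the low-degree threshold of Auddy and Yuan (2023).

The proof begins with the truncation method of Raz (2017) and Garg, Raz and Tal (2018), in a continuous form close to that of Pensia et al. That method follows a high moment of the posterior mass of certain test sets. With super-linear memory, the moment grows too quickly whenever the mass in a test set concentrates along one direction. The main step here is to include this direction among the indices of the potential, at a sequence of resolutions, each with its own exponent. The construction borrows from chaining (Dudley, 1967), from the nested averages of spin glass theory (Guerra, 2003) and from the use of linear tilts to remove correlations (Eldan, 2020).

## 2 Data model

Write $\Lambda=\log N$ and let $G$ be a standard normal variable. Positive constants $c,C$ depend only on the source law, and $N$ is assumed sufficiently large.

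The source $s$ has unit variance and has density $\ell$ with respect to the standard normal law. It is assumed throughout that $\ell$ is even, that $\ell$ and each of its derivatives are bounded, and that for some $c_0>0$ and all $v$,

$$
B(v)\equiv \mathrm E\,\ell(v+G)=\mathrm E\,e^{vs-v^2/2}\le 1-c_0\min(1,v^4). \tag{1}
$$

The fourth cumulant $\kappa=B''''(0)$ is then negative. Examples are $s=\sqrt\gamma\,s_0+\sqrt{1-\gamma}\,G$, where $s_0$ is a symmetric binary or uniform variable of unit variance and $0<\gamma<1$ is fixed.

The sample at time $t$ is

$$
x_t=s_ta_t+n_t,\qquad n_t\sim\mathcal N(0,I-a_ta_t^{\mathrm T}),
$$

where $a_t$ is a unit vector. Given the directions, the samples are independent and $x_t$ has density $\ell(a_t\cdot x)$ with respect to $\mathcal N(0,I)$. The direction starts from the uniform law and follows spherical Brownian motion with generator $\Delta/((N-1)\tau)$. Thus $\mathrm E[a_{t+1}\mid a_t]=\rho a_t$ with $\rho=e^{-1/\tau}$.

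Put $g=\sqrt N a$. Let $\sigma$ be the uniform law of $g$, and let $K$ be its one-step transition operator, which is self-adjoint in $L^2(\sigma)$. Three standard estimates will be used:

$$
\int e^{\theta\cdot g}\,d\sigma\le e^{|\theta|^2/2},\qquad
Ke^{\theta\cdot g}\le e^{\rho\theta\cdot g+(1-\rho^2)|\theta|^2},\qquad
\|K^nf\|_{16}\le\|f\|_2\quad(n\ge2\tau). \tag{2}
$$

The second holds because $\theta\cdot(g_1-\rho g_0)$ is a stochastic integral with quadratic variation at most $(1-\rho^2)|\theta|^2N/(N-1)$. The third is hypercontractivity on the sphere (Mueller and Weissler, 1982).

## 3 Algorithms

An algorithm with $S$ bits has a state $u_t$ taking at most $2^S$ values. It updates by $u_t=F_t(u_{t-1},x_t)$ and outputs a unit vector $w_t$ determined by $t$ and $u_t$. The update maps are arbitrary measurable functions. They and the outputs may depend on an independent random seed, which is stored free of charge. The overlap with the source is $R_t=w_t\cdot a_t$.

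**Theorem 1.** *Let the source satisfy the assumptions of section 2. Put $D=N^{3/2}\tau^{-1/2}$ and $J=D/\Lambda^{21}$, and suppose that*

$$
N\le\tau\le N^2/\Lambda^{42},\qquad S\le ND/\Lambda^{26}.
$$

*Then every algorithm with $S$ bits satisfies, for every $T\ge1$,*

$$
\Pr\Big(\max_{1\le t\le T}|R_t|\ge2\sqrt{J/N}\Big)\le 2T e^{-J/16}. \tag{3}
$$

*If the direction is instead uniform and constant in time, then (3) holds for $T\le\tau$.*

Taking $\tau=\max(T,N)$ in the last statement gives the stationary bound.

**Corollary.** *Let the source be as above, let the direction be uniform and constant, and let $S\le N^2/\Lambda^{27}$. If $|R_T|\ge1/\Lambda$ with probability at least $1/\Lambda$, then*

$$
T\ge\min\left(\frac{N^2}{\Lambda^{42}},\ \frac{N^5}{S^2\Lambda^{52}}\right).
$$

For comparison, consider a normalised form of the cubic Hebbian rule (Hyvärinen and Oja, 1998; Rattray, 2002),

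$$
w_t\propto w_{t-1}-\eta y^3(x_t-yw_{t-1}),\qquad y=w_{t-1}\cdot x_t,\qquad\eta=(N\tau)^{-1/2}. \tag{4}
$$

The update is skipped if $|y|>\Lambda$ or $|x_t|^2>2N$. The result is rounded to an $N^{-10}$-net of the sphere, so $O(N\Lambda)$ bits suffice. Notice that $D=\eta N^2$, which is Rattray's scaled learning rate.

**Theorem 2.** *Let the source be as above and let $N\Lambda^{20}\le\tau\le N^2$.*

*(a) From any initial condition, rule (4) reaches $|R|\ge0.9$ in mean time at most $e^{CD}$. With probability $1-o(1)$ it then keeps $|R|\ge0.8$ for $\exp(N/\Lambda^9)$ steps.*

*(b) An algorithm with $O(N^2\Lambda)$ bits and unrestricted computation reaches $|R|\ge0.9$ from $O(N)$ samples with probability $1-o(1)$.*

Where both theorems apply, the logarithm of the optimal mean acquisition time lies between $cD/\Lambda^{21}$ and $CD$ for all $CN\Lambda\le S\le ND/\Lambda^{26}$.

## 4 Dynamics of the posterior

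Theorem 1 is proved in this section, using two estimates for a single sample which are derived in the appendices. By conditioning on the seed, the algorithm may be taken to be deterministic. The hypotheses give

$$
\sqrt N\le J\le N/\Lambda^{21},\qquad \tau J^2= N^3/\Lambda^{42},\qquad S\le NJ/\Lambda^5. \tag{5}
$$

An expectation $\mathrm E$ over $x$ refers to $x\sim\mathcal N(0,I)$.

### 4.1 Truncation

The process is stopped when the true direction enters a region of high posterior density. Let $p_0(u,g)$ be one at the initial state and zero at the others, and define

$$
\tilde p_t(u',g)=\sum_u\mathrm E\big[1\{F_t(u,x)=u'\}\,\ell(g\cdot x/\sqrt N)\big]\,Kp_{t-1}(u,g),
$$

$$
\pi_t(u)=\int\tilde p_t(u,g)\,d\sigma,\qquad
E_{t,u}=\{g:\tilde p_t(u,g)>e^J\pi_t(u)\},\qquad
p_t(u,\cdot)=\tilde p_t(u,\cdot)1_{E_{t,u}^c}.
$$

Then $p_t$ is the joint density of the state and the direction on paths which have not been stopped. Also $\sum_u\pi_t(u)\le1$ and $\sigma(E_{t,u})\le e^{-J}$. The probability of stopping at time $t$ is

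$$
\delta_t=\sum_u\int_{E_{t,u}}\tilde p_t(u,g)\,d\sigma .
$$

By (2), the probability of surviving to time $t$ with $|w_t\cdot g_t|\ge2\sqrt J$ is at most $e^J\cdot2e^{-2J}$. It therefore suffices to prove, for each $T$, that

$$
\delta_T\le e^{-J/16}. \tag{6}
$$

### 4.2 The potential

Fix $T$ and consider times from $t_0=\max(0,T-\lceil2\tau\rceil)$ to $T$. In the stationary case take $K=I$, $\rho=1$ and $t_0=0$. Define

$$
\alpha=N/\Lambda^4,\qquad \alpha_k=2^{k-L}\alpha,\qquad\lambda_k=2N\Lambda/\alpha_k\qquad(1\le k\le L),
$$

where $L$ is chosen so that $J/128<\lambda_1\le J/64$. Then $L\le2\Lambda$, $\lambda_L=2\Lambda^5$ and $\alpha_1\ge1$. Put $\beta=1/(32L)$.

Let $\mathcal M$ be a $1/N$-net of the ball of radius $5e^3\sqrt N$, containing the origin and having at most $e^{2N\Lambda}$ points. Each set $\mathcal M_t=\rho^{T-t}\mathcal M$ covers the ball of radius $5\sqrt N$ to within $1/N$.

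An index is a list $i=(m_1,\dots,m_L,j)$, where $m_k\in\mathcal M_t$ and $j$ is a state. Its test function is

$$
h_{t,i}(g)=\big(K^{T-t}1_{E_{T,j}}(g)\big)^{1/2}e^{\theta\cdot g-P},\qquad
\theta=\beta\sum_km_k,\qquad P=\frac\beta2\sum_k|m_k|^2 .
$$

The Cauchy–Schwarz inequality gives $P\ge16|\theta|^2$.

For a function $f$ of the index, define $\|f\|_*$ as follows. Take the $\ell^\alpha$ norm over $j$, then the $\ell^{\alpha_L}$ norm over $m_L$, and continue outwards to the $\ell^{\alpha_1}$ norm over $m_1$. The norm at level $k$ exceeds the maximum by a factor of at most $e^{\lambda_k}$. Since $\sum_k\lambda_k\le J/32$ and $S/\alpha\le J/\Lambda$,

$$
\max|f|\le\|f\|_*\le e^{J/16}\max|f|. \tag{7}
$$

The potential is

$$
\Psi_t=\sum_u\Big\|\int h_{t,\cdot}\,p_t(u,\cdot)\,d\sigma\Big\|_* ,
$$

and $\tilde\Psi_t\ge\Psi_t$ is defined in the same way from $\tilde p_t$. Selecting the index $(0,\dots,0,u)$ at each state $u$ shows that $\delta_T\le\tilde\Psi_T$.

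**Initial value.** Suppose $t_0>0$, and write $p=p_{t_0}(u,\cdot)$ and $\pi=\pi_{t_0}(u)$. Hölder's inequality gives $\int fp\,d\sigma\le\pi e^{J/16}\|f\|_{16}$. By Cauchy–Schwarz and (2),

$$
\int h_{t_0,i}\,p\,d\sigma
\le \pi e^{J/16-P}\,\|K^{T-t_0}1_{E_{T,j}}\|_{16}^{1/2}\,\|e^{2\theta\cdot g}\|_{16}^{1/2}
\le\pi e^{J/16-P-J/4+16|\theta|^2}\le\pi e^{-3J/16}.
$$

If $t_0=0$, Cauchy–Schwarz alone gives $\int h_{0,i}\,d\sigma\le e^{-J/2}$. In both cases (7) yields

$$
\Psi_{t_0}\le e^{-J/8}. \tag{8}
$$

**Effect of the drift.** Let $\rho i$ denote the index with every $m_k$ multiplied by $\rho$. This maps the indices at time $t$ bijectively onto those at time $t-1$. Cauchy–Schwarz and (2) give

$$
Kh_{t,i}\le\big(K^{T-t+1}1_{E_{T,j}}\big)^{1/2}e^{\rho\theta\cdot g+2(1-\rho^2)|\theta|^2-P}\le h_{t-1,\rho i}. \tag{9}
$$

The drift therefore cannot increase the potential.

**Effect of a sample.** Put $\epsilon=(J/N)^{1/2}\Lambda^6$. By (5),

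$$
\Lambda^{12}N^{-1/2}\le\epsilon^2\le\Lambda^{-9}.
$$

**Proposition.** *For a function $0\le\nu(g)\le e^J$, let*

$$
f(i)=\int h_{t,i}\,\nu\,d\sigma,\qquad f^x(i)=\int h_{t,i}\,\nu\,\ell(g\cdot x/\sqrt N)\,d\sigma .
$$

*Then $\mathrm E\|f^x\|_*\le(1+C\epsilon^6\Lambda^4)\|f\|_*+Ce^{-15J/16}$.*

Apply this with $\nu=Kp_{t-1}(u,\cdot)/\pi_{t-1}(u)$ at each state of positive mass. The update $F_t$ only merges pairs $(u,x)$, which cannot increase a sum of norms. Together with (9) this gives

$$
\tilde\Psi_t\le(1+C\epsilon^6\Lambda^4)\Psi_{t-1}+Ce^{-15J/16}.
$$

There are at most $3\tau$ steps, and $\tau\epsilon^6\Lambda^4=J/\Lambda^2$ by (5). From (8),

$$
\delta_T\le e^{J/32}\big(e^{-J/8}+3C\tau e^{-15J/16}\big)\le e^{-J/16}.
$$

This is (6). It remains to prove the proposition.

### 4.3 The indices which carry the norm

Let $\mu_i$ be the probability measure proportional to $h_{t,i}\nu\,d\sigma$. Angled brackets denote averages over such a measure. Three classes of indices can be discarded.

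**(i) Small indices** have $f(i)\le e^{-J}$. By (7) their norm is at most $e^{-15J/16}$. Any other index has $e^{-J}\le e^{J+|\theta|^2/2-P}$, so that $P\le3J$. It also has $d\mu_i/d\sigma\le e^{2J+\theta\cdot g-P}$. Hence

$$
\sum_k|m_k|^2\le CJ\Lambda\le N,\qquad\|d\mu_i/d\sigma\|_2\le e^{2J}. \tag{10}
$$

**(ii) Indices unbalanced at level $k<L$** have all their vectors of length at most $\sqrt N$, and satisfy $\beta|m_k-m_{k+1}|^2\ge16\lambda_k$. Replace both of these vectors by a net point nearest to their midpoint. This changes $\theta\cdot g$ by $o(1)$ uniformly in $g$ and lowers $P$ by at least $4\lambda_k-o(1)$. It therefore multiplies $f$ by at least $e^{4\lambda_k-1}$, for every $j$ at once.

Now fix $m_1,\dots,m_{k-1}$. The norm over levels $k,\dots,L$ is within a factor $e^{2\lambda_k}$ of the maximum over these levels. The unbalanced indices thus have norm at most $e^{1-2\lambda_k}\|f\|_*$.

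**(iii) Unstable indices** are those for which a change of $m_L$ alone can multiply $f$ by more than $e^{2\lambda_L}$. The sums over $m_L$ and $j$ have the same exponent and can be interchanged. These indices therefore have norm at most $e^{-\lambda_L}\|f\|_*$.

Since $\ell$ is bounded, the three classes contribute at most $Ce^{-15J/16}+N^{-10}\|f\|_*$ to $\|f^x\|_*$. Call the remaining indices good. With $m_0=0$, a good index satisfies

$$
|m_k-m_{k-1}|^2\le CN\Lambda^2/\alpha_k\qquad(1\le k\le L). \tag{11}
$$

For $k=1$ this follows from (10), and for $k>1$ from (ii). A good index also satisfies, with $m=m_L$,

$$
\big\langle e^{y\cdot(g-m)}\big\rangle\le\exp(5\Lambda^5+32\Lambda|y|^2)\qquad(y\in\mathbb R^N). \tag{12}
$$

Indeed, replacing $m$ by $m+y/\beta$ multiplies $f$ by $\langle e^{y\cdot(g-m)}\rangle e^{-|y|^2/(2\beta)}$. For $|y|\le4\beta\sqrt N$, rounding to the net and using (iii) bounds this factor by $e^{2\lambda_L+1}$. For larger $y$ one has $y\cdot(g-m)\le2\sqrt N|y|\le|y|^2/(2\beta)$ pointwise.

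Each good measure is thus concentrated about $m_L$ in every direction. By (11), the corrections to its centre become smaller exactly as the exponents become larger.

### 4.4 Growth in one step

Put $\xi=|x|^2/N-1$ and $\mathcal G=\{|\xi|\le\epsilon^2\}$. The complement of $\mathcal G$ has probability smaller than any power of $1/N$. Call a vector $m$ short if $|m|^2\le J\Lambda^2$. For short $m$ define

$$
q(v,\zeta)=\frac\kappa{24}\min\{v^4+6v^2\zeta+3\zeta^2,\ 25\epsilon^4\},\qquad
\chi_m(x)=1_{\mathcal G}\left[q\Big(\frac{m\cdot x}{\sqrt N},\ \xi-\frac{|m|^2}N\Big)-\frac\kappa{4N}\right].
$$

The function $\chi_m$ accounts for the part of the likelihood which is determined by the centre $m$.

**Lemma A.** *For short $m,m'$ and $z>0$ one has $|\chi_m|\le C\epsilon^4$, $|\mathrm E\chi_m|\le C\epsilon^6$ and*

$$
\log\mathrm E\,e^{z(\chi_m-\chi_{m'})}\le C\epsilon^6\big(z+z^2|m-m'|^2/N\big).
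$$

**Lemma B.** *Let $\mu$ be a probability measure with $\|d\mu/d\sigma\|_2\le e^{2J}$ which satisfies (12) for some $m$ with $|m|^2\le J\Lambda^2/2$. There are functions $X_1,X_2,X_3$ of $x$ such that, on $\mathcal G$,*

$$
\big\langle\ell(g\cdot x/\sqrt N)\big\rangle\le1+C\epsilon^6+\chi_m+X_1+X_2+X_3 ,
$$

*and $\log\mathrm E\,e^{zX_l}\le Cz\epsilon^6\Lambda^3$ for $l=1,2,3$ and $\alpha\le z\le3\Lambda\alpha$.*

For a good index, apply Lemma B and write $\chi_{m_L}=\sum_{k=0}^LY_k$, where $Y_0=\chi_0$ and $Y_k=\chi_{m_k}-\chi_{m_{k-1}}$. There are $M=L+4\le3\Lambda$ fluctuating terms. Using $1+y\le e^y$ on each gives, on $\mathcal G$,

$$
\frac{f^x(i)}{f(i)}\le C\epsilon^6+\frac1M\Big(\sum_{k=0}^Le^{MY_k}+\sum_{l=1}^3e^{MX_l}\Big). \tag{13}
$$

Restrict $f$ to the good indices. For $k\ge1$ the term $Y_k$ depends only on $m_{k-1}$ and $m_k$, so it factors out of all the norms inside level $k$. The remaining exponents are at most $\alpha_k$. Jensen's inequality followed by Minkowski's integral inequality gives

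$$
\mathrm E\|fe^{MY_k}\|_*\le\|f\|_*\max_{i\text{ good}}\big(\mathrm E\,e^{\alpha_kMY_k}\big)^{1/\alpha_k}
\le\|f\|_*\,e^{C\epsilon^6\Lambda^4}.
$$

The last step uses Lemma A and (11), in which the factors of $\alpha_k$ cancel.

The same argument with exponent $\alpha$, using Lemma B, treats the terms $X_l$. The term $Y_0$ is common to all indices, and $\mathrm E\,e^{MY_0}\le1+CM\epsilon^6+CM^2\epsilon^8$. The complement of $\mathcal G$ contributes at most $N^{-10}\|f\|_*$. The triangle inequality applied to (13) now proves the proposition, and hence Theorem 1. ∎

## 5 Escape from the trap

Theorem 2 is proved here. One step of the drift changes the overlap to

$$
R\cos\vartheta+\iota,\qquad \iota=\sqrt{1-R^2}\,Z\sin\vartheta ,
$$

where $\vartheta$ is the angle moved and $Z$ is an independent coordinate of a uniform unit vector in $\mathbb R^{N-1}$. By (2), the centred increment is sub-Gaussian with variance proxy $C\eta^2$. So is $\iota$, which is its odd part in $Z$. Since $\mathrm E\sin^2\vartheta\ge1/\tau$, it follows that $\mathrm E|\iota|\ge c\eta$ when $|R|\le1/2$.

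For a sample from the model at overlap $R$, one has $\mathrm E\,y^3s=3R+\kappa R^3$ and $\mathrm E\,y^4=3+\kappa R^4$. The squared normalising factor in (4) lies between $1$ and $1+2y^6/\tau$. Skipping and rounding change the mean by $O(N^{-10})$. Thus over a full step

$$
\mathrm E[\Delta R\mid\text{past}]=\eta|\kappa|R^3(1-R^2)+O\big((|R|+N^{-1})/\tau\big), \tag{14}
$$

and the centred increment is sub-Gaussian with variance proxy $C\eta^2\Lambda^8$.

**Beyond the barrier.** Put $R_*=(AD/N)^{1/2}=o(1)$, so that $\eta R_*^2=A/\tau$. For a large constant $A$, the mean (14) is at least $R_*/\tau$ on $[R_*,0.95]$. In this interval $\exp(-cNR_*R/\Lambda^8)$ is a supermartingale. Starting above $2R_*$, the probability of falling below $R_*$ before reaching $0.9$ is therefore at most $e^{-cD/\Lambda^8}$. The mean time until one of these events is at most $2\tau/R_*$.

On $[0.8,0.95]$ the mean is at least $c\eta$, and $\exp(-cR/(\eta\Lambda^8))$ is a supermartingale. An excursion from above $0.85$ to below $0.8$ within this interval has probability at most $e^{-cN/\Lambda^8}$, as does a single jump larger than $0.05$. A union bound over starting times gives the stated holding time. Negative overlaps behave symmetrically.

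**Crossing the barrier.** While $|R|\le2R_*$, change the law so that $Z$ is positive with probability $(1+b)/2$, where $b=A'R_*\sqrt{N/\tau}=o(1)$. This adds at least $cb\eta=cA'R_*/\tau$ to (14). For a large constant $A'$ the mean increment is at least $10R_*/\tau$.

The expected overshoot during $\lceil\tau\rceil$ steps is $o(R_*)$. Optional stopping then shows that the process leaves $[-2R_*,2R_*]$ within $\lceil\tau\rceil$ steps with probability at least $1/2$. The relative entropy of the changed law with respect to the original is at most $\lceil\tau\rceil b^2\le CD$. The same event therefore has probability at least $e^{-CD}$ under the original law.

From any state, $|R|\ge0.9$ is thus reached within $N^3$ steps with probability at least $e^{-CD}$. Repeating the attempt proves (a).

**Quadratic memory.** Store $A''N$ samples to precision $N^{-10}$, for a large constant $A''$, and maximise $\sum_t\ell(w\cdot x_t)$ over a net of the sphere with small constant mesh. The mean of one term is

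$$
\sum_k\frac{B^{(k)}(0)^2}{k!}(w\cdot a_t)^k,
$$

which is continuous and strictly increasing in $|w\cdot a_t|$. Since $N=o(\tau)$, the direction moves by $o(1)$ in probability during these samples. Conditionally on its path, Hoeffding's inequality and a union bound over the $e^{O(N)}$ net points prove (b). ∎

## 6 Conclusion

The acquisition of one drifting source, with a fixed law satisfying the assumptions of section 2, was studied for arbitrary one-pass algorithms. Up to logarithmic factors and for $N\ll\tau\ll N^2$, the escape exponent of a single Hebbian unit cannot be improved even with enough memory for $D\ge\sqrt N$ units. That unit holds the source for far longer than it takes to find it, so the difficulty lies in the initial transient. At $\tau=N\Lambda^{20}$ the effect of memory is abrupt: $N^2/\Lambda^{36}$ bits require $\exp(cN/\Lambda^{31})$ samples, while $O(N^2\Lambda)$ bits require only $O(N)$.

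For slower drift it remains open whether the barrier survives for all subquadratic memory. Storing $S/N$ samples already raises the logarithm of the posterior density by about $S/N$, while a lucky guess succeeds with probability $e^{-O(D)}$. A single threshold on the density cannot separate these effects once $S/N$ exceeds $D$. Super-Gaussian sources are also not covered, since (1) is needed to control rare samples aligned with the centre of a test measure.

## A Proof of Lemma A

On the strip $|\zeta|\le2\epsilon^2$, the polynomial in $q$ is at least $-24\epsilon^4$. It is below $25\epsilon^4$ only if $|v|\le4\epsilon$. Hence on this strip, almost everywhere,

$$
|q|\le C\epsilon^4,\qquad|\partial_vq|\le C\epsilon^3,\qquad|\partial_\zeta q|\le C\epsilon^2. \tag{15}
$$

This gives the bound on $|\chi_m|$.

Put $v=m\cdot x/\sqrt N$ and $\zeta=\xi-|m|^2/N$. On $\mathcal G$ the truncation is inactive whenever $|v|\le\epsilon$, and this fails with probability at most $2e^{-\Lambda^{10}/2}$. A direct Gaussian calculation gives

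$$
\mathrm E(v^4+6v^2\zeta+3\zeta^2)=6/N+12|m|^2/N^2 .
$$

Thus $\mathrm E\chi_m=O(\epsilon^2/N)=O(\epsilon^6)$.

Finally, (15) gives

$$
|\chi_m-\chi_{m'}|\le C\epsilon^3N^{-1/2}\big(|(m-m')\cdot x|+|m-m'|\big).
$$

The centred difference is therefore sub-Gaussian with variance proxy $C\epsilon^6|m-m'|^2/N$. Its mean is $O(\epsilon^6)$, which completes the proof. ∎

## B Proof of Lemma B

### B.1 Removing the directions of large variance

Put $r=\Lambda^3$. By (12), each one-dimensional projection of $g-m$ has $L^8(\mu)$ norm at most $Cr$. For a subspace $W$, integrating (12) over $y\sim\mathcal N(0,I_W/(128\Lambda))$ gives

$$
\Big\langle\exp\frac{|(g-m)_W|^2}{256\Lambda}\Big\rangle\le e^{5\Lambda^5}\,2^{(\dim W)/2}, \tag{16}
$$

where the subscript denotes orthogonal projection.

Take $W$ to be spanned by the eigenvectors of $\langle(g-m)(g-m)^{\mathrm T}\rangle$ with eigenvalue at least $256\Lambda$. Jensen's inequality in (16) shows that $\dim W\le10\Lambda^5$. Let $U=W+\mathbb Rm$ and $n=N-\dim U$.

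By (16), $|g_U-m|\le Cr$ except on a set of mass $N^{-10}$. Condition $\mu$ on this event. This changes the average of $\ell$ by $O(N^{-10})$ and at most doubles the moment and density bounds. The vector $g_U$ is now always short.

Write $a=a_U+d\,\omega$, where $\omega$ is a unit vector in $U^\perp$ and $d^2=1-|a_U|^2$. The density of $\omega$ relative to the uniform law has $L^2$ norm at most $2e^{2J}$. Moreover,

$$
\|\langle\omega\omega^{\mathrm T}\rangle\|_{\rm op}\le C\Lambda/N,\qquad
\|y\cdot\omega\|_{L^8(\mu)}\le Cr/\sqrt N\quad(|y|=1). \tag{17}
$$

Let $\langle\cdot\rangle_0$ denote an average over uniform $\omega$, and define

$$
F(v,\zeta)=\big\langle\ell\big(v+\sqrt{n(1+\zeta)}\,\omega_1\big)\big\rangle_0 .
$$

Write $x=x_U+x'$, $v=a_U\cdot x$ and $1+\zeta=d^2|x'|^2/n$. Then

$$
\langle\ell(a\cdot x)\rangle=\langle F(v,\zeta)\rangle+H(x), \tag{18}
$$

where $H$ is the error made by replacing $\omega$ with an independent uniform direction. Below, $\bar v=\min(1,|v|)$.

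### B.2 Polynomials of low degree

For a symmetric tensor $Y$ on $U^\perp$ of order $k\le4$, let $Y(\omega)$ be the associated homogeneous polynomial and $|Y|$ the Frobenius norm. It is claimed that

$$
\|Y(\omega)-\langle Y\rangle_0\|_{L^2(\mu)}\le Cr^kJ^{(k-1)/2}N^{-k/2}|Y|. \tag{19}
$$

The density bound alone would give the power $J^{k/2}$. The improvement comes from (17).

Let $\varphi$ be $\omega$ multiplied by the length of an independent standard Gaussian vector in $U^\perp$. Its density relative to the Gaussian law has $L^2$ norm at most $2e^{2J}$, and its one-dimensional projections have $L^8$ norm at most $Cr$. By conditioning on $\omega$, the left side of (19) is at most $CN^{-k/2}$ times the $L^2$ norm of $Y(\varphi)$ minus its Gaussian mean.

This difference is a sum, with bounded coefficients, of the Hermite (Wick) polynomials of degrees $k-2l\ge1$ formed from the $l$-fold traces of $Y$. Such a trace has norm at most $N^{l/2}|Y|\le J^l|Y|$. It therefore suffices to prove, for $|Y|=1$ and $1\le k\le4$,

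$$
\|{:}Y(\varphi){:}\|_2\le Cr^kJ^{(k-1)/2}. \tag{20}
$$

Regard $Y$ as an $n\times n^{k-1}$ matrix, and let $V$ be spanned by its first $\lceil J\rceil$ left singular vectors. Write $Y=Y_V+Y'$, where $Y_V$ is projected onto $V$ in every argument. By symmetry and telescoping over the arguments, the largest value of $Y'$ on unit vectors satisfies $\|Y'\|_{\rm inj}\le k/\sqrt J$.

The chaos estimate of Latała (2006), with Gaussian decoupling (Arcones and Giné, 1993), implies that under the Gaussian law, for $p\ge2$,

$$
\|{:}Y'{:}\|_p\le C\big(p^{(k-1)/2}|Y'|+p^{k/2}\|Y'\|_{\rm inj}\big).
$$

By Cauchy–Schwarz, an $L^J$ norm under the law of $\varphi$ is at most $(2e^{2J})^{1/J}$ times the Gaussian $L^{2J}$ norm. Hence $Y'$ contributes at most $CJ^{(k-1)/2}$ to (20).

Expand the first $k-1$ arguments of $Y_V$ in an orthonormal basis of $V$. This writes $Y_V$ as a combination of products of unit vectors, with coefficients of total absolute value at most $\lceil J\rceil^{(k-1)/2}$. Each corresponding Wick product has $L^2$ norm at most $Cr^k$ by Hölder's inequality. This proves (20) and (19).

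### B.3 The fluctuating part

Fix $x_U$. As a function of $x'$, $H$ has mean zero. By (17) its Hessian has operator norm at most $C\Lambda/N$.

Two Gaussian inequalities are used. For a centred function $H$, Pisier (1986) gives

$$
\mathrm E\,e^{zH}\le\mathrm E\exp(\pi^2z^2|\nabla H|^2/8).
$$

For a function $\Gamma$ with Lipschitz constant $h$ and $0\le y\le1/(4h^2)$, Aida, Masuda and Shigekawa (1994) give

$$
\mathrm E\,e^{y\Gamma^2}\le\exp(2y\,\mathrm E\Gamma^2).
$$

Taking $\Gamma=|\nabla H|$ shows that, for $0<z\le3\Lambda\alpha=3N/\Lambda^3$,

$$
\log\mathrm E_{x'}e^{zH}\le Cz^2\,\mathrm E_{x'}|\nabla H|^2. \tag{21}
$$

The Hermite expansion in $x'$ gives

$$
\mathrm E_{x'}|\nabla H|^2=\sum_{k\ge1}\frac{|T_k|^2}{(k-1)!},\qquad
T_k=\big\langle b_k\,(\omega^{\otimes k}-\langle\omega^{\otimes k}\rangle_0)\big\rangle,\qquad
b_k=d^k\,\mathrm E\,\ell^{(k)}(v+dG).
$$

The function $B(v,\zeta)=\mathrm E\,\ell(v+\sqrt{1+\zeta}\,G)$ satisfies $\partial_\zeta B=\frac12\partial_v^2B$. Its first three derivatives in $v$ vanish at the origin. Since $1-d^2\le\epsilon^2$, Taylor's theorem gives $|b_k|\le C(\bar v+\epsilon)^{4-k}$ for $1\le k\le4$.

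For $k=1$, the first bound in (17) gives $|T_1|^2\le C\Lambda N^{-1}\langle(\bar v+\epsilon)^6\rangle$. For $k=2,3,4$, Cauchy–Schwarz and (19) give

$$
|T_k|^2\le C\langle b_k^2\rangle r^{2k}J^{k-1}N^{-k}\le CN^{-1}\epsilon^{2k-2}\langle(\bar v+\epsilon)^{8-2k}\rangle .
$$

For $k\ge5$, introduce an independent copy $(b_k',\omega')$. Then

$$
|\langle b_k\omega^{\otimes k}\rangle|^2\le\langle|b_kb_k'|\,|\omega\cdot\omega'|^5\rangle ,
$$

and the same holds for the uniform term. Pointwise, $\sum_kb_k^2/(k-1)!\le\|\ell'\|_\infty^2$. By (17), these degrees contribute at most $Cr^5N^{-5/2}\le C\epsilon^6/N$ in total.

Altogether $\mathrm E_{x'}|\nabla H|^2\le C\Lambda N^{-1}\langle\bar v^6+\epsilon^6\rangle$. Define

$$
X_2=H-\Lambda^{-1}\langle\bar v^6+\epsilon^6\rangle .
$$

By (21), $\mathrm E\,e^{zX_2}\le1$ in the required range of $z$.

### B.4 The mean part

The function $F$ has bounded derivatives of each order on $\zeta\ge-1$, uniformly in $N$, because it is a smooth even function of $\sqrt{1+\zeta}$ with bounded derivatives in that variable. Let $Q$ be a chi-squared variable with $n$ degrees of freedom, divided by $n$. Then

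$$
B(v,\zeta)=\mathrm E\,F\big(v,(1+\zeta)Q-1\big).
$$

For $|\zeta|\le2\epsilon^2$, expansion about $Q=1$ gives $B=F+(1+\zeta)^2\partial_\zeta^2F/n+O(N^{-3/2})$. Differentiating the identity gives $\partial_\zeta^2F=\partial_\zeta^2B+O(N^{-1/2})$. Also $\partial_\zeta^2B=\kappa/4+O(\bar v^2+\epsilon^2)$. It follows that

$$
F(v,\zeta)=B(v)+\tfrac12\zeta B''(v)+\tfrac18\zeta^2B''''(v)-\frac\kappa{4N}+O\Big(\frac{\bar v^2}N+\epsilon^6\Big).
$$

This implies, for all $v$ and $|\zeta|\le2\epsilon^2$,

$$
F(v,\zeta)+\frac{\bar v^6}\Lambda\le1-\frac\kappa{4N}+q(v,\zeta)+C\epsilon^6. \tag{22}
$$

To verify (22), let $A$ be a large constant. If $|v|\le A\epsilon$, Taylor expansion in $v$ gives the untruncated polynomial with error $O(\epsilon^6)$. Truncation can only increase it because $\kappa<0$. If $|v|>A\epsilon$, assumption (1) bounds the left side by

$$
1-\tfrac12c_0\bar v^4+C\epsilon^2\bar v^2+C\epsilon^4\le1-2|\kappa|\epsilon^4\le1+q(v,\zeta).
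$$

Now put $\Theta=(\dim U+|x_U|^2)/N$ and $\zeta_0=\xi-|a_U|^2$. On $\mathcal G$, the value of $\zeta$ in (18) satisfies $|\zeta-\zeta_0|\le C(\epsilon^4+\Theta)$. If $\Theta\le\epsilon^2/\Lambda$, apply (22) at $\zeta$ and then (15). Otherwise use $F(v,\zeta)\le F(v,\zeta_0)+C\Theta$ and apply (22) at $\zeta_0$. In both cases

$$
F(v,\zeta)+\bar v^6/\Lambda\le1+C\epsilon^6+\chi_{g_U}+X_3,\qquad
X_3=C\epsilon^2\Theta+C\Theta\,1\{\Theta>\epsilon^2/\Lambda\}.
$$

Set $X_1=\langle\chi_{g_U}-\chi_m\rangle$. Averaging over $\mu$ and using (18) gives the pointwise inequality of the lemma.

It remains to bound two exponential moments. Since $|g_U-m|^2\le C\Lambda^6$, Jensen's inequality and Lemma A give

$$
\log\mathrm E\,e^{zX_1}\le C\epsilon^6(z+z^2\Lambda^6/N)\le Cz\epsilon^6\Lambda^3 .
$$

For $X_3$, note that $z=o(N)$, that $\dim U\le11\Lambda^5\le N\epsilon^4$, and that $N\epsilon^2/\Lambda\ge\sqrt N$. The chi-squared moment generating function gives

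$$
\mathrm E\,e^{zX_3}\le\mathrm E\,e^{Cz\epsilon^2\Theta}+\mathrm E\big[e^{N\Theta/8};\,N\Theta>\sqrt N\big]\le e^{Cz\epsilon^6}+N^{-10}.
$$

As $z\ge\alpha$, this is within the stated bound. ∎
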